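\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[authoryear,round]{natbib}
\usepackage{tikz}
\usetikzlibrary{positioning,arrows.meta}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\makeatletter
\renewcommand{\@seccntformat}[1]{\csname the#1\endcsname.\quad}
\let\old@appendix\appendix
\renewcommand{\appendix}{\old@appendix\renewcommand{\@seccntformat}[1]{Appendix~\csname the##1\endcsname.\quad}}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\eps}{\varepsilon}

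\title{A Public Winner and a Small Lottery\\ Can Restore Auction Credibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A seller who speaks to bidders privately can give each a different account of the auction. We show how a publicly observed winner can stop her. With finitely many values and at least four risk-neutral bidders, any auction rule can be made credible under every prior by mixing its allocation with an arbitrarily small lottery, which may leave the object unsold, and scaling down its payments, which are fixed before the draw. Bidders run the lottery by private randomization. Ex post and Bayesian incentives are preserved, and the seller learns nothing more about values. In particular, an auction arbitrarily close to the second-price rule is credible and conceals all losing values below the second-highest. With three or more values, this is impossible for the exact rule and, if payments are nonnegative, impossible when the winner is not public.
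\end{abstract}

How much must bidders observe in common before they can rely on a seller to follow her own rules? A seller who deals with each bidder separately can overcharge the winner by misreporting his competition. Publishing the bids would prevent this, but bidders have good reasons to keep their values from rivals and future trading partners \citep{RTK1990}. We show that, with four or more bidders and an arbitrarily small change in the outcome, it is enough for bidders to see who leaves with the object.

We use the private-communication model of \citet{AL2020}, with one object and a finite set of values. Every message passes between the seller and a single bidder. A deviation by the seller is \emph{safe} if no bidder can ever observe something that is impossible under the rules, and a protocol is \emph{credible under every prior} if no safe deviation raises expected revenue at any profile of values. We allow bidders to randomize their answers, and we let them observe who, if anyone, receives the object. They do not observe one another's messages or payments.

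Our starting point is the impossibility theorem of \citet{NO2026}. No deterministic protocol for the second-price rule both conceals losing values below the price and is credible, even in the weak, prior-free sense. Suppose four bidders have values $(100,10,5,1)$. A descending protocol hides the values 5 and 1, but it reveals the value 100 before the price is found, and the seller can then charge bidder 1 as though a rival had tied him. Making the winner public appears to be of no help, because bidder 1 wins either way. Indeed, we show that the impossibility survives both a public winner and private randomization (Proposition~\ref{prop:exact}).

It does not survive a small lottery. Take any deterministic procedure for questioning $n\ge4$ bidders, with any rule for allocations and payments. Mix its allocation, with weight $\eps$, with a uniform draw among the bidders and the seller, and multiply its payments by $1-\eps$. If the winner is public, the resulting rule has an implementation in which \emph{no safe deviation changes any payment} (Theorem~\ref{thm:main}). Truthful answers remain part of an ex post or Bayesian equilibrium whenever they formed one before, and the seller learns nothing about values beyond the answers to the original questions. The implementation needs no computational assumption, deposit, or channel between bidders.

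Two consequences follow for $n\ge4$. First, an auction arbitrarily close to the second-price rule is credible under every prior and protects the lower tail exactly (Theorem~\ref{thm:second}). Second, lack of commitment costs the seller an arbitrarily small share of her optimal revenue, even when values are correlated (Proposition~\ref{prop:revenue}). In both results, payments are fixed before the lottery is drawn. Thus the highest bidder in the second-price application pays even in the rare event that the lottery passes him over. If he is refunded instead, the seller's gain from a safe deviation is at most $\eps$ times the second-highest value (Remark~\ref{rem:refund}).

\begin{figure}[!t]
\centering\footnotesize
\begin{tikzpicture}[box/.style={draw,align=center,minimum height=20mm,text width=45mm,font=\footnotesize,inner sep=3pt},arr/.style={-{Stealth[length=2mm]}}]
\node[box] (a) {\textbf{1. Questions}\\Bidder 1 accepts at 100\\Bidder 2 accepts at 10\\Values 5 and 1 stay hidden};
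\node[box,right=5mm of a] (b) {\textbf{2. Statements}\\Bidder 1 is told he owes 9.5\\The others are told they owe 0\\Each returns a random bit};
\node[box,right=5mm of b] (c) {\textbf{3. Lottery}\\Bidders make random moves\\Bidder 1 gets the object with probability 0.96};
\draw[arr] (a) -- (b); \draw[arr] (b) -- (c);
\end{tikzpicture}
\caption{A descending auction followed by a lottery}
\label{fig:stages}
\vspace{4pt}
\begin{minipage}{0.96\textwidth}\footnotesize
Values are $(100,10,5,1)$ and $\eps=0.05$. Only the final allocation is public. If the seller misstates a payment in the second stage, then with positive probability the third stage ends in a way that some bidder knows to be impossible.
\end{minipage}
\end{figure}

Figure~\ref{fig:stages} outlines the construction. The bidders draw the allocation themselves, in a game whose moves the seller relays. There are $n+1$ possible allocations, and each bidder has roughly one veto. The seller must bring $n$ separate conversations to the same allocation, so she has no room to invent a veto. We use this constraint to build games that encode her account of the auction in their rules. If two bidders are given different games, some sequence of random moves leaves her no allocation that she can explain to everyone. The main difficulty is that bidders want the object and will not randomize over moves that affect their chances of getting it. We arrange that each bidder's moves affect only the chances of the others.

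The closest positive result is Proposition~S2 of \citet{NO2026}, which reconciles privacy with credibility by announcing the price and the identity of the price-setter to all bidders. We need neither announcement, and our result applies to arbitrary payment rules. Their privacy criterion weakens that of \citet{HH2026}; \citet{GT2026} also study what bidders learn about one another. \citet{FW2020} and \citet{EFW2022} obtain credible optimal auctions from cryptographic commitments and deposits, and \citet{CFK2024} add a broadcast channel. The use of a small lottery to enlarge the set of implementable rules follows virtual implementation \citep{Matsushima1988,AS1991}.

The idea of checking a long message by comparing a short string comes from work on authentication \citep{GN1993,NSS2006}. The information-theoretic protocol of \citet{RS2018} for groups detects tampering with high probability, using a string whose length grows at least linearly with the size of the group. We need only a positive probability of detection, but our string has just $n+1$ possible values, and the participants care which value it takes. For two players, our first step (Lemma~\ref{lem:expand}) is a game version of the theorem of \citet{Whitman1942} that the free lattice on three generators contains free lattices on arbitrarily many; \citet{Joyal1997} interprets lattice terms as games. We also draw on voting by veto \citep{Mueller1978}, jointly controlled lotteries \citep{AM1995}, and impartial selection \citep{HM2013}. The Appendix contains the proofs not given in the text.

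\section{Protocols, Observations, and Credibility}\label{sec:model}

The bidders are $N=\{1,\ldots,n\}$, and each has a value in $V=\{a_1<\cdots<a_m\}$, where $a_1\ge0$. An allocation is an element $x$ of $X=\{0,1,\ldots,n\}$; the seller keeps the object if $x=0$. Bidder $i$ maximizes the expectation of $v_i\mathbf 1\{x=i\}-t_i$, where $t_i$ is his payment. The seller maximizes expected revenue. Let $w(v)$ be the bidder of smallest index among those with the highest value, and let $\ell(v)=\max_{j\ne w(v)}v_j$. The second-price rule $F$ gives the object to $w(v)$, charges him $\ell(v)$, and charges the others nothing.

We adapt the definitions of \citet{NO2026} to allow randomization.

\begin{definition}[Protocol]\label{def:protocol}
A \emph{protocol} is a finite tree. A nonterminal node is either a private chance move of the seller, with positive probability on each branch, or a query sent privately to one bidder. A query $q$ has a finite answer set $A_q$ and a response map $\rho_q$ from $V$ to probability distributions on $A_q$. It may also carry a statement by the seller. A terminal node specifies an allocation and payments. The path to that node is the \emph{transcript}.
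\end{definition}

A bidder answers \emph{as prescribed} if he draws each answer independently from $\rho_q(v_i)$. He observes his own sequence of queries and answers and his own payment. If the winner is \emph{public}, he also observes $x$. If the winner is \emph{private}, he observes only whether $x=i$.

Prescribed answers form an \emph{ex post equilibrium} if, at every profile $v$, no bidder can raise his expected utility by answering differently while everyone else follows the protocol. They are \emph{ex post individually rational} if each bidder's expected utility is nonnegative at every $v$. These expectations are over the randomness in the protocol. Bayesian equilibrium and interim individual rationality also average over opponents' values under a given prior.

\begin{definition}[Lower-tail contextual privacy]\label{def:privacy}
A protocol is \emph{lower-tail contextually private} if its transcript has the same distribution at $v$ and at $(v_i',v_{-i})$ whenever $\max\{v_i,v_i'\}<\ell(v)$.
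\end{definition}

Having announced a protocol $P$, the seller may use any other protocol $D$, which we call a \emph{run}. Bidders answer its queries as prescribed. Write $\Rev(D,v)$ for its expected revenue at $v$.

\begin{definition}[Credibility]\label{def:credible}
A run $D$ is \emph{safe} if, for every $v$ and $i$, each observation of bidder $i$ that has positive probability under $D$ at $v$ has positive probability under $P$ at $(v_i,\widehat v_{-i})$ for some $\widehat v_{-i}$. We call such an observation \emph{honest}. The protocol $P$ is \emph{credible under every prior} if $\Rev(D,v)\le\Rev(P,v)$ for every safe run $D$ and every $v$. It is \emph{prior-free credible} if no safe run earns weakly more at every profile and strictly more at some profile.
\end{definition}

The first notion implies the second. As in the papers cited, the set of bidders is fixed and known, and the seller does not collude with any of them.

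Finally, we describe what a seller with commitment might wish to do. A \emph{plan} $P$ is a finite tree of queries with deterministic response maps. Each terminal node $z$ in its set $Z$ of terminal nodes specifies a lottery $\pi(z)$ over $X$ and payments $t(z)\in\mathbb R^n$. Truthful answers at $v$ lead to the node $z^P(v)$. Every direct mechanism gives a plan: ask each bidder for his value and charge him his expected payment.

\section{A Public Winner Holds the Seller to One Account}\label{sec:main}

Let $u$ be the uniform distribution on $X$.

\begin{theorem}[Virtual credible implementation]\label{thm:main}
Let $n\ge4$ and let the winner be public. For every plan $P$ and every $\eps\in(0,1)$, there is a protocol $P^*$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item At each profile $v$, with $z=z^P(v)$, the allocation has distribution $(1-\eps)\pi(z)+\eps u$. Bidder $i$ pays $(1-\eps)t_i(z)$, whichever allocation is drawn.
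\item If truthful answers form an ex post equilibrium of $P$, then prescribed answers form an ex post equilibrium of $P^*$. The same implication holds for Bayesian equilibrium and for ex post and interim individual rationality.
\item The distribution of the transcript depends on $v$ only through $z^P(v)$.
\item In every safe run, at every $v$, each bidder $i$ pays $(1-\eps)t_i(z^P(v))$ with probability one. Hence $P^*$ is credible under every prior.
\end{enumerate}
\end{theorem}

The proof has three steps. We construct games whose outcomes expose inconsistent accounts, make bidders indifferent among their moves in those games, and attach the games to the plan.

\subsection{Games That Expose Inconsistent Accounts}

A \emph{game} is a finite tree in which each nonterminal node belongs to a bidder and each leaf carries a label. The \emph{outcome set} $\Out(h)$ of a node $h$ is the set of labels reachable from $h$; the outcome set of a game is that of its root. A bidder \emph{can avoid} label $x$ at $h$ if he has a strategy from $h$ that prevents $x$ however the others move.

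When the seller carries the moves between bidders, each bidder in effect plays his own copy of a game. Given a family $(G_s)_{s\in S}$, a \emph{relay} proceeds in steps chosen by the seller. In each step she either starts a bidder's copy at the root of a game of her choice, or advances a started copy by one edge. If the current node belongs to the owner of the copy, he chooses the edge, and the move is \emph{genuine}. Otherwise she chooses it, and the move is \emph{supplied}. Each copy is started once, and the relay ends when all $n$ copies are at leaves. The seller may interleave the copies freely and may finish some before starting others.

\begin{definition}[Binding family]\label{def:binding}
A family $(G_s)_{s\in S}$ is \emph{binding} if the bidders have a joint strategy, depending on all earlier steps of the relay, under which the $n$ final labels coincide only if all copies were started with the same index $s$.
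\end{definition}

The joint strategy is only a device for the proof. Actual bidders will randomize independently, and so will happen to follow it with positive probability. Every subfamily of a binding family is binding.

\begin{lemma}[More games than labels]\label{lem:expand}
Let $n\ge1$, and let $\Sigma$ be a set of $k\ge n+1$ labels. There is a binding family of $2k-2$ games with labels in $\Sigma$, in each of which every bidder can avoid every label at the root. If $k=n+1$, each game has outcome set $\Sigma$.
\end{lemma}

In these games one bidder makes a proposal and the others may veto it. The proposer chooses between a label common to all the games and a label specific to his own. By proposing the specific label, he forces it to appear in every copy. Appendix~\ref{app:expand} gives the proof. The next lemma allows the gain from $k$ to $2k-2$ to be repeated.

\begin{lemma}[Composition]\label{lem:compose}
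Let $(G_s)_{s\in S}$ be a binding family with labels in $T$, and let $(H_\tau)_{\tau\in T}$ be a binding family. Replacing each leaf labeled $\tau$ by the game $H_\tau$ gives a binding family indexed by $S$.
\end{lemma}

\begin{proof}
A relay of the composite family contains a relay of $(G_s)$. It also contains a relay of $(H_\tau)$, in which a copy is started when it reaches a leaf of its first game. Let the bidders follow the corresponding joint strategy in each. If the final labels coincide, then all copies entered the same $H_\tau$. Their labels in the first relay therefore coincide, so all were started with the same $s$.
\end{proof}

\subsection{Leaving Each Bidder's Chance Unchanged}

Now let the labels be allocations, so that label $i$ awards the object to bidder $i$. The games of Lemma~\ref{lem:expand} cannot be used directly, because they require a bidder sometimes to veto himself.

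\begin{definition}[Impartial game]\label{def:impartial}
A game with labels in $X$ is \emph{impartial} if, whenever a node $h$ belongs to a bidder $i\in\Out(h)$, the outcome set of every child of $h$ contains $i$ and at least one other label.
\end{definition}

\begin{lemma}[An impartial binding family]\label{lem:impartial}
For $n\ge4$, there is a binding family $(R_a)_{a\in X}$ of $n+1$ impartial games, each with outcome set $X$.
\end{lemma}

In $R_a$, allocation $a$ is put forward and the bidders other than $a$ may object to it. Nobody can veto his own name. Appendix~\ref{app:impartial} shows that, with four or more bidders, the vetoes that remain still force the seller to put forward the same allocation in every copy. Definition~\ref{def:impartial} concerns only which outcomes are possible, but it is enough for exact indifference.

\begin{lemma}[Choosing the probabilities]\label{lem:mix}
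Fix a game and a distribution $\sigma$ whose support is its outcome set. There are strictly positive probabilities for the moves at every node under which the label has distribution $\sigma$. If the game is impartial, they can be chosen so that each bidder $i$ obtains label $i$ with probability $\sigma(i)$ under every strategy, provided the others move with these probabilities.
\end{lemma}

\begin{proof}
Working down from the root, we give each node $h$ a target distribution $\sigma_h$ with support $\Out(h)$. The root has target $\sigma$. Let $h$ have children $h_1,\ldots,h_r$. Divide each $\sigma_h(x)$ into parts $c_1(x),\ldots,c_r(x)$, with $c_j(x)>0$ if $x\in\Out(h_j)$ and $c_j(x)=0$ otherwise. Give the move to $h_j$ probability $\lambda_j=\sum_xc_j(x)>0$, and set $\sigma_{h_j}=c_j/\lambda_j$. By backward induction, play from each node yields its target.

Suppose the game is impartial and $h$ belongs to $i$. If $i\notin\Out(h)$, then $\sigma_{h_j}(i)=\sigma_h(i)=0$ for all $j$. Otherwise, first divide the probabilities of the labels other than $i$. Impartiality gives $s_j:=\sum_{x\ne i}c_j(x)>0$, and $\sum_js_j=1-\sigma_h(i)$. Then set
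\[
c_j(i)=\frac{\sigma_h(i)\,s_j}{1-\sigma_h(i)}.
\]
This is a permitted division because $i\in\Out(h_j)$ for every $j$, and it gives $\sigma_{h_j}(i)=\sigma_h(i)$. In both cases a bidder's own move leaves his target probability unchanged. Backward induction gives the last claim.
\end{proof}

Once the games $R_a$ all deliver the same lottery, no bidder cares which of them is played, and their indices can serve as labels. Start from the $k_0=n+1$ games of Lemma~\ref{lem:impartial}. Given a binding family of $k_r$ games, apply Lemma~\ref{lem:expand} to its index set and compose by Lemma~\ref{lem:compose}. This gives a binding family of $k_{r+1}=2k_r-2$ games, so $k_r=2+2^r(n-1)$. Every added node, and each of its children, has outcome set $X$. Thus, for $n\ge4$ and any finite set $M$, at most $\lceil\log_2|M|\rceil$ repetitions yield
\begin{equation}\label{eq:family}
\text{a binding family $(A_\mu)_{\mu\in M}$ of impartial games, each with outcome set $X$.}
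\end{equation}

\subsection{Fixing Payments before the Lottery}

Write $\pi^\eps(z)=(1-\eps)\pi(z)+\eps u$ and $t^\eps(z)=(1-\eps)t(z)$. Let $M$ consist of the zero vector $\mathbf 0\in\{0,1\}^n$ and all pairs $(b,z)$ with $b\in\{0,1\}^n\setminus\{\mathbf0\}$ and $z\in Z$. Take the family \eqref{eq:family} for this set. The protocol $P^*$ has three stages, and every query identifies its stage.
\begin{enumerate}[label=\arabic*.]
\item \emph{Questions.} Ask the questions of $P$, reaching a node $z$.
\item \emph{Statements.} Tell each bidder $i$ in turn the lottery $\pi^\eps(z)$ and his payment $t_i^\eps(z)$. He answers with a bit $b_i$, equal to 1 with probability $\eps/n$.
\item \emph{Lottery.} Set $\mu=\mathbf0$ if $b=\mathbf0$, and $\mu=(b,z)$ otherwise. Send the \emph{message} $\mu$ to each bidder, in a query with a single answer. Then play $A_\mu$: at each node, tell its bidder the node and ask for his move. He draws it with the probabilities that Lemma~\ref{lem:mix} gives for $\sigma=\pi^\eps(z)$. Allocate according to the final label and charge $t^\eps(z)$.
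\end{enumerate}
With probability at least $1-\eps$, all bits are zero. The last two stages then tell a bidder nothing about values beyond the lottery and his own payment.

\begin{lemma}[A safe run must be able to send a common message]\label{lem:common}
Fix a safe run against $P^*$ and a profile $v$. Consider a history of the run that has positive probability at $v$ and in which no bidder has yet been asked for a move in Stage 3. Assign any bit to each bidder who has not yet given one. There is a continuation of positive probability in which these bidders give the assigned bits and all bidders are sent the same message $\mu$.
\end{lemma}

\begin{proof}
By safety, along every continuation of positive probability, each bidder's exchange is an initial part of an honest observation. He is therefore asked for one bit and then sent one message $\mu_i$. After that, he is asked for moves at his successive nodes along some path of $A_{\mu_i}$.

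Interpret the continuation as a relay. Start bidder $i$'s copy in $A_{\mu_i}$ when he is sent $\mu_i$. When he is asked to move at a node, advance his copy to that node by supplied moves, and treat his answer as a genuine move. No genuine move has occurred at the given history. Let the bidders answer Stage 1 queries truthfully, give the assigned bits, and move according to the joint strategy of the binding family. Each of these finitely many answers has positive probability, so we obtain a complete history of positive probability.

Let $x$ be its allocation. Every bidder observes $x$, and his observation is honest. Each copy can thus be completed by supplied moves to a leaf labeled $x$. The labels coincide, so all the $\mu_i$ are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:mix}. Part (iii) holds because the probabilities of all answers after Stage 1 depend on values only through $z$.

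For part (ii), let the opponents of $i$ answer as prescribed, and suppose Stage 1 ends at $z$. By Lemma~\ref{lem:mix}, whatever bit and moves $i$ chooses, his expected utility is
\[
(1-\eps)\bigl[v_i\pi_i(z)-t_i(z)\bigr]+\frac{\eps v_i}{n+1}.
\]
The bracket is his utility under $P$. The last term is nonnegative and does not depend on his behavior. This proves each assertion in (ii).

For part (iv), fix a safe run, a profile $v$, and a complete history of positive probability. We first show that every bidder gives his bit before any message is sent. Suppose instead that bidder $j$ has not given his bit when the first message $\mu$ is sent. Apply Lemma~\ref{lem:common} just after that moment, assigning to $j$ the opposite of the bit that $\mu$ records for him. In the resulting continuation he too is sent $\mu$. It misstates his own bit, contradicting safety.

Now consider the moment at which the last bit is about to be given, say by bidder $j$. Every bidder has completed his Stage 1 exchange and has been told his payment, and no message has been sent. Apply Lemma~\ref{lem:common} at this moment, assigning bit 1 to $j$. The common message in the continuation must record this bit, so it has the form $(b,z)$. In an honest observation containing the message $(b,z)$, bidder $i$'s Stage 1 exchange is the one on the path to $z$, and his stated payment is $t_i^\eps(z)$. This holds for every $i$. Every answer on the path to $z$ is therefore the truthful answer at $v$, and $z=z^P(v)$.

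The statements were made before this continuation departed from the original history. In the original history, too, each bidder $i$ was therefore told that he would pay $t_i^\eps(z^P(v))$. Safety requires that he be charged the stated amount.
\end{proof}

The theorem does not say that the seller is unable to influence the lottery. She may be able to shift its probabilities safely, but she gains nothing by doing so.

\section{Protecting Losers and Raising Revenue}\label{sec:applications}

We first apply Theorem~\ref{thm:main} to the descending protocol of \citet[Proposition~2]{NO2026}.

\begin{theorem}[Loser privacy with credibility]\label{thm:second}
Let $n\ge4$, let the winner be public, and let $\eps\in(0,1)$. There is a lower-tail contextually private protocol that is credible under every prior and in which prescribed answers are an ex post equilibrium and are ex post individually rational. At every profile $v$, bidder $w(v)$ receives the object with probability greater than $1-\eps$. He pays $(1-\eps)\ell(v)$ whether or not he receives it, and all other bidders pay zero.
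\end{theorem}

\begin{proof}
Define a plan as follows. Move a threshold down through $V$. At each threshold, ask the bidders who have not yet said yes, in order of index, whether their value reaches it. At $a_1$, yes is the only answer. Stop at the second yes. The first bidder to say yes gets the object and pays the threshold at which the plan stops.

Truthful answers yield $F(v)$. Against truthful opponents whose highest value is $y$, any answers give bidder $i$ utility $0$ or $v_i-y$, and truthful answers give the larger of the two. They therefore form an ex post equilibrium and are ex post individually rational. No threshold below $\ell(v)$ is used at $v$, so $z^P(v)$ is unaffected when one value changes within the range below $\ell(v)$. Theorem~\ref{thm:main} now gives all the claims.
\end{proof}

\begin{remark}[Payment on delivery]\label{rem:refund}
Let $\alpha=1-\eps+\eps/(n+1)$ be the probability that $w(v)$ receives the object. Suppose Stage 2 instead quotes him the price $(1-\eps)\ell(v)/\alpha\le\ell(v)$, due only if he receives it. Then no bidder who answers as prescribed ever has negative realized utility. Incentives and privacy are unchanged, since a bidder's moves do not affect his own chance. The proof of Theorem~\ref{thm:main}(iv) still shows that every safe run quotes the correct prices. A safe run thus earns at most $\ell(v)$, against $(1-\eps)\ell(v)$ from following the rules. Its gain is at most $\eps\ell(v)$, but we do not claim that the gain is zero.
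\end{remark}

Applying Theorem~\ref{thm:main} to the plan given by a direct mechanism yields an approximate revelation principle for a seller without commitment.

\begin{proposition}[Revenue without commitment]\label{prop:revenue}
Let $n\ge4$, let the winner be public, and fix any prior on $V^n$. Suppose a Bayesian incentive-compatible, interim individually rational direct mechanism has expected revenue $R$. For every $\eps\in(0,1)$, some protocol that is credible under every prior earns $(1-\eps)R$ in an interim individually rational Bayesian equilibrium. The same holds with the ex post requirements in place of the Bayesian and interim ones.
\end{proposition}

For example, whenever correlation permits the full surplus extraction of \citet{CM1988}, a share $1-\eps$ of the surplus can be extracted credibly, using payments from losers as their mechanism does. By contrast, \citet[Supplement, Section~S.1]{AL2020} show that credible full extraction is generally impossible in their model.

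\section{Which Ingredients Are Needed?}\label{sec:needed}

Theorem~\ref{thm:second} uses both a departure from the exact second-price rule and a public winner. Neither is enough alone. The first result below also settles, for exact implementation, the question about private randomization left open by \citet{NO2026}.

\begin{proposition}[The exact rule remains out of reach]\label{prop:exact}
Let $n\ge3$ and $m\ge3$. Whether the winner is public or private, no protocol that yields $F(v)$ with probability one at every $v$ is both lower-tail contextually private and prior-free credible.
\end{proposition}

\begin{proposition}[The winner must be public]\label{prop:private}
Let $n\ge2$ and $m\ge3$, and let the winner be private. Suppose a protocol has nonnegative payments and, at every profile, each bidder's expected payment is within $\eta$ of his second-price payment, where $(n+1)\eta<a_{m-1}-a_1$. Then the protocol is not credible under every prior.
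\end{proposition}

The construction also uses all $n+1$ allocations, including withholding. With fewer labels, binding families cannot be made arbitrarily large.

\begin{proposition}[The threshold is $n+1$ labels]\label{prop:labels}
Let $n\ge2$. A binding family whose labels come from a set of size $k\le n$ contains at most $2^{nk}$ games.
\end{proposition}

Appendix~\ref{app:limits} proves these three results. The distortion in Theorem~\ref{thm:main} arises only because the allocation doubles as the common signal. Suppose instead that each terminal node, of the protocol and of any run, specifies a separate \emph{record} that all bidders observe, as in \citet[Section~S3]{NO2026}. Then $n+1$ possible records suffice for exact implementation.

\begin{proposition}[A record independent of values]\label{prop:record}
Let $n\ge2$, with the winner public or private, and let $P$ be a plan with deterministic allocations. There is a protocol with a record that is uniformly distributed on $X$ at every profile, that satisfies parts (ii) and (iii) of Theorem~\ref{thm:main}, and under which every safe run yields exactly the outcome of $P$.
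\end{proposition}

\begin{proof}
Build $(A_\mu)_{\mu\in M}$ from Lemmas~\ref{lem:expand} and~\ref{lem:compose} alone, starting from the label set $X$. The families grow without bound because $n+1\ge3$, and every game has outcome set $X$. In Stage 2, tell each bidder whether he receives the object under $P$ and what he pays. In Stage 3, use the first part of Lemma~\ref{lem:mix} with $\sigma=u$, and make the final label the record. Answers after Stage 1 affect no allocation or payment, and their probabilities do not depend on values given $z$. This gives (ii) and (iii). Lemma~\ref{lem:common} and the proof of Theorem~\ref{thm:main}(iv) apply with the record in place of the allocation. They show that in a safe run all Stage 2 statements are those for $z^P(v)$, and safety requires the seller to honor them.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A seller who must hand the object to one publicly known recipient can be held to one account of the whole auction. With at least four bidders and finitely many values, a small lottery run by the bidders converts the first constraint into the second. Credibility can then be added to a plan after its questions have been chosen for privacy or revenue, at an arbitrarily small cost in the outcome.

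The result relies on the standard definition of safety, under which the seller accepts no risk of detection. Our protocol may expose a false account with very small probability, so it offers little protection against a seller willing to run small risks. It also relies on bidders randomizing when indifferent, and their prescribed behavior is an equilibrium rather than a dominant strategy. We leave open whether Theorem~\ref{thm:main} holds for three bidders, whether Theorem~\ref{thm:second} holds with exact credibility when payment is due only on delivery, and what is possible with a continuum of values.

\clearpage
\appendix

\section{Proof of Lemma~\ref{lem:expand}}\label{app:expand}

During a relay, say that a bidder can avoid a label if he can avoid it at the current node of his own copy. If his copy has not been started, this means that he can avoid it at the root of every game in the family. We use the following observation here and in Appendix~\ref{app:impartial}. Suppose a common final label would have to lie in a set $C$, and the labels in $C$ can be assigned to distinct bidders who can avoid them. Then the bidders can ensure that the final labels do not all coincide, by each avoiding his assigned label from that point on. We say that they can \emph{block}. By Hall's theorem, such an assignment exists if, for every $C'\subseteq C$, at least $|C'|$ bidders can each avoid some label in $C'$.

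\begin{proof}[Proof of Lemma~\ref{lem:expand}]
We use induction on $n$. For $n=1$, take $2k-2$ identical games in which the bidder chooses any label. There is only one copy, so the family is binding.

Let $n\ge2$ and fix a label $c\in\Sigma$. For each $x\in\Sigma$, fix a set $\Omega_x\subseteq\Sigma\setminus\{x\}$ of size $n$. By induction there is a binding family of two games $H_{x,1},H_{x,2}$ for $n-1$ players, with outcome set $\Omega_x$, in which every player can avoid every label. Name the players' roles $*,3,\ldots,n$.

\emph{The games.} For $p\in\{1,2\}$ and $a\in\Sigma\setminus\{c\}$, define $G_{p,a}$ as follows.
\begin{enumerate}[label=(\roman*)]
\item Bidder $p$ proposes a label $x\in\{a,c\}$.
\item Bidders $3,\ldots,n$, and finally bidder $3-p$, in turn pass or object. If all pass, the label is $x$.
\item At the first objection, say by $j$, the other $n-1$ bidders play $H_{x,p}$. Bidder $p$ has role $*$, and each bidder $i\ge3$ other than $j$ has role $i$. If $j\ge3$, bidder $3-p$ has role $j$.
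\end{enumerate}
There are $2k-2$ games. If $k=n+1$, then $\{x\}\cup\Omega_x=\Sigma$, so each has outcome set $\Sigma$.

Say that a bidder has \emph{conceded} $x$ if he has genuinely proposed $x$ or passed on it. A bidder who has conceded $x$ can still avoid any other label until he moves again, because the game either ends at $x$ or gives him a role in $H_{x,p}$. A bidder who has not yet moved can avoid any label $y$. As proposer, he proposes a label other than $y$. Otherwise he objects if the proposal is $y$ and passes if it is not; an earlier objection gives him a role in $H_{x,p}$.

\emph{The joint strategy.} The \emph{opening} of a relay lasts until a supplied move takes some copy to a leaf or into step (iii), or until bidder 1 or 2 is asked to pass or object. During the opening, bidders $3,\ldots,n$ pass. A proposer in $G_{p,a}$ proposes $a$, unless bidder $3-p$ has already genuinely proposed $a$, in which case he proposes $c$. Hence each bidder concedes at most one label, and bidders 1 and 2 never concede the same label. Consider how the opening ends.

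\emph{Case 1: a supplied move ends the opening.} If a copy has reached a leaf labeled $x$, some bidder has not conceded $x$, and the bidders can block. If a copy has entered $H_{x,p}$, a common label must lie in the $n$-element set $\Omega_x$. Nobody has genuinely objected. Each single label can be avoided by some bidder, and from any two labels every bidder can avoid at least one. Hall's condition holds, so the bidders can block.

\emph{Case 2: bidder $3-p$ is asked about a proposal $x$.} He is the last to respond in his copy. If some other bidder has not conceded $x$, he passes. His copy ends at $x$, and the bidders can block.

Otherwise every other bidder has conceded $x$. Bidder $p$ has not been asked to respond, so he conceded $x$ by proposing it. Since $3-p$ has made no proposal, $x\ne c$, and $p$'s copy is of $G_{p,x}$. Every copy has the proposal $x\ne c$, so each bidder $i$'s copy is of $G_{p_i,x}$ for some $p_i$, with $p_1=p_2=p$. Bidder $3-p$ now objects, so his label will lie in $\Omega_x$.

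For the labels to coincide, every other copy must enter $H_{x,p_i}$. Whoever is reported to have objected, bidder $p$ has role $*$ in his copy, and each $i\ge3$ has role $i$ in his. These $n-1$ copies thus form a relay of $(H_{x,1},H_{x,2})$. Their owners follow its joint strategy. The labels then coincide only if $p_i=p$ for every $i$, that is, only if all copies are of $G_{p,x}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:impartial}}\label{app:impartial}

We first construct an impartial form of voting by veto.

\begin{lemma}[Impartial vetoes]\label{lem:strike}
Let $n\ge3$, let $U$ be an ordered set of at least two bidders, and let $\Omega\subseteq X$ have $|U|+1$ elements. There is an impartial game $S(U,\Omega)$ with outcome set $\Omega$ in which each $k\in U$ can avoid every label other than $k$. If $|U|\ge3$, the first member $k$ of $U$ begins by striking a label $x\in\Omega\setminus\{k\}$, and play continues with $S(U\setminus\{k\},\Omega\setminus\{x\})$.
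\end{lemma}

\begin{proof}
Suppose $U=\{k,l\}$. If one of the two, say $l$, is not in $\Omega$, let $k$ strike a label other than $k$ and let $l$ choose between the two that remain. This game has the required properties. Otherwise $\Omega=\{k,l,s\}$ for some $s$. Let $k$ choose between two branches.
\begin{enumerate}[label=(\alph*)]
\item Bidder $l$ chooses between labels $k$ and $s$.
\item Bidder $l$ decides whether $k$ chooses between labels $l$ and $s$, or a fixed third bidder chooses between labels $k$ and $l$.
\end{enumerate}
Both branches leave $k$ and another label possible. Both of $l$'s options in (b) leave $l$ and another label possible. Every final choice is between two labels other than the chooser's name. The game is thus impartial. Bidder $k$ avoids $l$ through (a). He avoids $s$ by taking (b) and choosing $l$ if asked. Bidder $l$ can avoid either $k$ or $s$ in each branch.

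For $|U|\ge3$, use the recursion in the statement. The first mover has at least two options, so the outcome set is $\Omega$. Each option leaves at least three labels, including his own name if it is in $\Omega$. He avoids a label by striking it. The remaining claims follow by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:impartial}]
\emph{The games.} For $a\in X$, define $R_a$ as follows.
\begin{enumerate}[label=(\roman*)]
\item The bidders other than $a$, in order of index, pass or object. At the first objection, say by $j$, play $S(N\setminus\{j\},X\setminus\{a\})$, with bidder $a$ first in the order if $a\ne0$.
\item If all pass and $a\ne0$, bidder $a$ names a label $c\in X\setminus\{a\}$. If all pass and $a=0$, set $c=n$.
\item The bidders other than $a$ and $c$, in order of index, may each stop the game with label $a$. If none does, the label is $c$.
\end{enumerate}
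Every decision node in (i) or (ii) outside the games $S$ has outcome set $X$. An objection by $j$ leaves $X\setminus\{a\}$, which contains $j$. A pass leaves $X$, except that the last pass in $R_0$, made by bidder $n$, leaves $\{0,n\}$. Naming $c$ leaves $\{a,c\}$, and the movers in (iii) are outside that set. Together with Lemma~\ref{lem:strike}, this shows that $R_a$ is impartial and has outcome set $X$.

\emph{What bidders can avoid.} During a relay, let $K_i$ be the set of labels that bidder $i$ has \emph{conceded}. Initially $K_i=\{i\}$. Add $a$ when he genuinely passes in $R_a$, and add $c$ when he genuinely names $c$. He does at most one of these, so $|K_i|\le2$.

Suppose $i$ has not objected and has not yet moved in a game $S$ or in step (iii). At all the nodes considered below, he can avoid any $y\notin K_i$, as follows. If asked in step (i), he objects if $y=a$ and passes otherwise. If another bidder objects, Lemma~\ref{lem:strike} lets him avoid $y$. If he is to name a label, he names one other than $y$. If another bidder names $c=y$, or if $a=0$ and $y=n$, then $i\notin\{a,c\}$, and he stops the game in step (iii) when asked.

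\emph{The joint strategy.} The \emph{opening} lasts until some copy reaches a node whose outcome set is not $X$. During the opening, a bidder asked in step (i) of $R_a$ passes, unless every other bidder has conceded $a$, in which case he objects. A bidder who must name a label picks one that some other bidder has not conceded. This is possible because $|X|\ge5$. Under these rules no label is ever conceded by all bidders. The opening ends when a copy reaches the root of a game $S$ or the start of step (iii).

\emph{Case 1: the opening ends without a genuine objection.} Some copy can no longer reach some label, so a common label must lie in a set $C$ of size $n$. We check Hall's condition. Each single label can be avoided by some bidder. A bidder who can avoid neither of two given labels has conceded both, so one of them is his name. Hence at least $n-2\ge2$ bidders can avoid one of the two. From any three labels, every bidder can avoid at least one. The bidders can therefore block.

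\emph{Case 2: bidder $j$ genuinely objects in $R_a$.} Every other bidder has conceded $a$. Nobody has named a label, since that would have ended the opening. Thus every bidder other than $a$ and $j$ has passed in $R_a$. If $a=0$, all copies are of $R_a$ and nothing remains to be shown. The same is true if bidder $a$'s copy has been, or is later, started in $R_a$.

Otherwise, let bidder $a$ pass if he is asked in a game $R_b$ with $b\ne a$. Wait for the first moment at which some copy can no longer reach some label in $X\setminus\{a\}$. No bidder other than $a$ makes a genuine move before then. Indeed, each has already responded in $R_a$, and after the responses his copy reaches either the naming node or the first strike of a game $S$ with $n-1\ge3$ members. Both nodes belong to $a$, and every move at either removes a label in $X\setminus\{a\}$. Bidder $a$ does nothing but pass before that moment, since entering a game $S$ or step (iii) of $R_b$ also removes such a label.

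Bidder $j$'s copy excludes $a$, so a common label must now lie in a set $C\subset X\setminus\{a\}$ of size $n-1$. Each bidder $k\notin\{a,j\}$ can avoid every label in $C$ except possibly $k$. This remains true if the first strike has just been supplied in his copy, by the recursion in Lemma~\ref{lem:strike}. Bidder $a$ can avoid every label in $C$ except possibly one on which he has passed. There are at least two bidders outside $\{a,j\}$, so each single label in $C$ can be avoided by one of them. From any two labels in $C$, each of the $n-1$ bidders other than $j$ can avoid at least one. Hall's condition holds, and the bidders can block.

In both cases, the labels coincide only if all copies are of the same game.
\end{proof}

\section{Proofs for Section~\ref{sec:needed}}\label{app:limits}

For a node $h$ of a protocol, the probability of reaching $h$ at $v$ has the form
\begin{equation}\label{eq:product}
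\Pr(h\mid v)=\gamma(h)\prod_{i\in N}L_i(h,v_i).
\end{equation}
Here $\gamma(h)>0$ is the product of the chance probabilities on the path to $h$, and $L_i(h,v_i)$ is the product of the probabilities of $i$'s answers. Let $V_i(h)=\{v_i:L_i(h,v_i)>0\}$.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
We adapt Lemmas~1 and~2 of \citet{NO2026}, replacing the first informative answer by the first answer that rules out a value. Suppose the protocol yields $F$ and is lower-tail contextually private. No terminal node has $V_i(h)=V$ for all $i$, because $F$ is not constant. Follow a path of positive probability at $(a_m,\ldots,a_m)$ to the first node $h$ at which some $V_i(h)\ne V$. Then $a_m\in V_i(h)$, and $V_j(h)=V$ for $j\ne i$. With all opponents at $a_m$, privacy makes $\Pr(h\mid v)$ constant over $v_i<a_m$. By \eqref{eq:product}, $L_i(h,\cdot)$ is constant on these values. It vanishes at one of them, so $V_i(h)=\{a_m\}$.

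Let the seller follow the protocol unless she reaches $h$. From $h$, she first completes it with the actual opponents, drawing $i$'s answers herself for the value $a_m$. She reaches a terminal node $z$ with outcome $F(v)$. If $i$ loses at $z$, she chooses any $y_{-i}$ with $\Pr(z\mid a_m,y_{-i})>0$, so that $F(a_m,y_{-i})=F(v)$. If $i$ wins at $z$, she chooses $y_{-i}$ to maximize his payment among the profiles $(a_m,y_{-i})$ at which he wins. She then completes the protocol from $h$ a second time with the actual bidder $i$, drawing the opponents' answers for $y_{-i}$. She allocates to $w(v)$, charges $i$ his payment at $(a_m,y_{-i})$, and charges the others as at $z$.

Each opponent's observation has positive probability at $v$. Bidder $i$'s observation has positive probability at $(a_m,y_{-i})$, since $V_j(h)=V$ for all $j\ne i$. The winner is the same at both profiles, so the run is safe whether the winner is public or private. It never lowers revenue. When $v_i=a_m$ and all opponents have value $a_1$, node $h$ has positive probability, and on reaching it the seller raises the payment from $a_1$ to at least $a_{m-1}>a_1$.
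\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:private}]
Restrict the tree to nodes that have positive probability at some profile. For each bidder $j$, consider the perfect-information game on this tree in which $j$ chooses his own answers and the seller chooses every other move. By backward induction, either $j$ can ensure that he receives the object, or the seller can ensure that he does not. The first alternative holds for at most one bidder, since two such strategies played together would award the object twice. Let $i$ be that bidder, or any bidder if there is none.

The seller deals with each bidder separately. With each $j\ne i$, she uses her strategy that denies him the object, and charges him the nonnegative payment at the terminal node reached. By \eqref{eq:product}, his prescribed answers keep the path in the restricted tree, and his observation is honest. With bidder $i$, she follows the protocol while simulating one opponent with value $a_{m-1}$ and the rest with value $a_1$. She charges him accordingly. She gives him the object if the simulation does and keeps it otherwise. The winner is private, so this run is safe.

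When $v_i=a_m$ and all other values are $a_1$, the run earns at least $a_{m-1}-\eta$ in expectation. The protocol earns at most $a_1+n\eta$, which is strictly less.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
Let $\Sigma$ be the label set. For each game, list the pairs $(i,x)$ such that bidder $i$ can avoid $x$ at the root. In a family of more than $2^{nk}$ games, two members $G$ and $G'$ have the same list. For $C\subseteq\Sigma$, let $B(C)$ be the set of bidders who can avoid some label in $C$ according to this list.

The labels cannot all be assigned to distinct bidders who can avoid them, since their strategies played together in $G$ would leave no outcome. By Hall's theorem, $|C|-|B(C)|$ is positive for some $C$. Choose $C$ to maximize it, and write $B=B(C)$. Then $|B|<k\le n$. Maximality gives $|B(C')\setminus B|\ge|C'|$ for every $C'\subseteq\Sigma\setminus C$. Hence the labels outside $C$ can be assigned to distinct bidders outside $B$ who can avoid them.

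The seller starts the copies of the members of $B$ in $G$ and advances them together, passing on their genuine moves unchanged. She supplies the moves of the assigned outsiders according to their avoidance strategies, and all other moves arbitrarily but identically. These copies end at a common label $x\in C$. If $B$ is empty, she takes any $x\in C$. No bidder outside $B$ can avoid $x$, so by backward induction she can force $x$ in his copy, whether it is of $G$ or of $G'$. She starts one such bidder in $G'$ and any others in $G$. Since $n\ge2$, both games are used. The labels coincide whatever the bidders do, so the family is not binding.
\end{proof}

\clearpage
\end{document}
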